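\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Cloc}{\mathcal{C}^2_{\mathrm{loc}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\keywords}[1]{\par\bigskip\noindent\textbf{Keywords:} #1\par}

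\title{Gaussian Mixture Densities with Prescribed Numbers of\\ Critical Points of Each Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Gaussian mixture density with $N$ critical points, all nondegenerate, has at most $(N+1)/2$ modes. Nguyen (2026) used this inequality to halve the fewnomial bounds on the number of modes. We show that it cannot be improved in a wide range of $N$, by proving a quantitative converse to the Morse inequalities. Consider mixtures of $k\ge2$ Gaussians in $\R^d$ with only nondegenerate critical points, put $r_\ast=\min(d,k-1)$, and let $c_j$ count the critical points with $j$ positive Hessian eigenvalues. Morse theory forces
\[
\sum_j c_jt^j=1+(1+t)\sum_{j<r_\ast}q_jt^j
\]
with integers $q_j\ge0$. We prove that every choice of integers
\[
0\le q_j\le 70^{-r_\ast}\binom{d+k-1}{d}
\]
is realized exactly, with diagonal covariance matrices that are allowed to differ. In this range there are mixtures with $M$ modes and only $2M-1$ critical points and, when $r_\ast\ge2$, unimodal mixtures with equally many critical points. For fixed $k$ the range is optimal up to a constant factor: the least dimension in which an admissible list of counts with total $N$ occurs has order $N^{1/(k-1)}$, however the total is divided among the indices. If $c_0\ge2$, the same order is attained by mixtures with only two distinct means and general covariance matrices. Thus the affine-rank reduction for homoscedastic mixtures does not extend to the heteroscedastic case.
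\end{abstract}

\keywords{Gaussian mixture; mode counting; Morse inequalities; saddle points; Gaussian quadrature.}

\section{Introduction}\label{sec:intro}

A fitted Gaussian mixture can be turned into a clustering either through its components or through the shape of its density. In the second approach the modes represent the clusters, while the other critical points record how the clusters merge and how holes in the superlevel sets open and close as the level is lowered; see \citet{RayLindsay2005} and \citet{Menardi2016}. It is therefore natural to ask which collections of critical points a mixture of $k$ Gaussians in $\R^d$ can have.

Most work on this question concerns the largest possible number $m(d,k)$ of modes. \citet{RayRen2012} proved that $m(d,2)=d+1$. \citet{AmendolaEngstromHaase2020} constructed $\binom kd+k$ modes for $d,k\ge2$, obtained an upper bound from the fewnomial theory of \citet{Khovanskii1991}, and recorded the conjecture from a 2011 American Institute of Mathematics (AIM) workshop that $m(d,k)$ equals
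\[
m_{\mathrm{AIM}}(d,k)=\binom{d+k-1}{d}.
\]
Kabata, Matsumoto and Okuno have since shown that $m(2,3)\ge7$ \citep[see][Section~1]{AmendolaRodriguez2026}, so we use $m_{\mathrm{AIM}}$ only as a scale of comparison. The critical set is now known to be finite, by \citet{Wang2026} in the homoscedastic case and by \citet{AmendolaRodriguez2026} and \citet{Okuno2026} in general. For three homoscedastic components and $d\ge2$, \citet{OkaharaKobayashi2026} proved that the maximum number of modes is four.

Our starting point is the work of \citet{Nguyen2026}, whose upper bounds rest on three reductions. The first eliminates the spatial variable, and bounds the number of nondegenerate critical points by $O_k(d^k)$. The second is a handle-counting argument: if all $N$ critical points are nondegenerate, then the number $M$ of modes satisfies
\begin{equation}\label{eq:halving}
M\le\frac{N+1}{2}
\end{equation}
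\citep[Proposition~3.4]{Nguyen2026}. The third replaces $d$ by the affine rank of the means when the covariance matrices coincide. The same paper gives lower bounds of order $d^{\lfloor\log_2k\rfloor}$ for fixed $k$, by taking products.

The proof of \eqref{eq:halving} uses only the connectedness of a low superlevel set, and it discards every critical point with two or more ascending directions. Equality holds when $d=1$ or $k=2$, but there the number of modes is at most linear in $d+k$. Larger examples, such as products of multimodal mixtures, contain many of the discarded points. One might therefore expect that many modes force many saddles of higher order, so that \eqref{eq:halving} could be strengthened for large $N$. We show that no such mechanism exists throughout a range which, for fixed $k$, reaches a positive fraction of the largest possible $N$. In that range the Morse inequalities are the only constraints on the numbers of critical points of the various indices.

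To state the results, call a mixture Morse if all its critical points are nondegenerate, let $c_j$ be the number of critical points with exactly $j$ positive Hessian eigenvalues, and put $r_\ast=\min(d,k-1)$. The Morse inequalities say that
\[
c_0=1+q_0,\qquad c_j=q_{j-1}+q_j\quad(j\ge1),
\]
for nonnegative integers $q_j$ that vanish when $j\ge r_\ast$. We call $q=(q_0,q_1,\dots)$ the Morse vector of the mixture. Our contributions, for $d\ge1$ and $k\ge2$, are the following.
\begin{enumerate}[1.]
\item If $1\le r\le r_\ast$, $n\ge1$ and $\max(d,k)\ge4(r+1)(n+1)$, then every
\[
(q_0,\dots,q_{r-1})\in\{0,1,\dots,n^r\}^r
\]
is the Morse vector of a $k$-component mixture in $\R^d$ with diagonal covariance matrices. In particular, this holds for every vector of length $r_\ast$ whose entries are at most
\begin{equation}\label{eq:B}
B(d,k)=\bigl\lfloor70^{-r_\ast}\,m_{\mathrm{AIM}}(d,k)\bigr\rfloor .
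\end{equation}
\item Equality holds in \eqref{eq:halving} for some Morse mixture with $N$ critical points, for every odd $N\le2B(d,k)+1$. If $r_\ast\ge2$, then every $M$ with $1\le M\le(N+1)/2$ occurs for such $N$.
\item For every $q\in\mathbb Z_{\ge0}^{k-1}$, the least dimension $d_k(q)$ in which $q$ is the Morse vector of a $k$-component mixture satisfies
\[
\frac{N^{1/(k-1)}}{4k^k}\le d_k(q)\le12k\,N^{1/(k-1)},\qquad N=1+2\sum_jq_j .
\]
\item If $q_0\ge1$, then the upper bound in the preceding item is achieved by a mixture whose means take only two values. Its covariance matrices need not be diagonal.
\end{enumerate}
All of these statements allow the covariance matrices to differ, and Remark~\ref{rem:hom} shows that this is necessary.

A lower bound on $m(d,k)$ only requires the location of some modes. An exact count also requires the exclusion of all other critical points, and this dictates our method. We first construct a sparse polynomial of degree $4n+4$ in $r$ variables with exactly the required critical points. We then insert it into a function that has a single, very flat, critical point. The analogous realization problem for real polynomials in two variables was studied by \citet{Shustin1998} using Viro's gluing method, and our localization lemma is an elementary instance of that idea. The flat functions come from Gaussian quadrature, which has been used to match moments of Gaussian mixtures \citep{WuYang2020} and to approximate the logarithm and the relative entropy \citep{FawziSaundersonParrilo2019}.

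Section~\ref{sec:prelim} fixes notation and gives the necessary conditions and the perturbation lemmas. Section~\ref{sec:model} constructs the polynomials, and Section~\ref{sec:transfer} converts them into mixtures. Section~\ref{sec:main} proves the main results, and Section~\ref{sec:conclusion} discusses what remains open. The external theorems that we use are stated in Appendix~\ref{app:external}, and three longer proofs are in Appendix~\ref{app:deferred}.

\section{Notation and technical preliminaries}\label{sec:prelim}

\subsection{Elementary definitions}

Multiplication by a positive constant does not affect critical points, so we do not normalize densities. A $k$-component Gaussian mixture in $\R^d$ is then a function
\[
\Phi(x)=\sum_{i=1}^k\alpha_i\phi_i(x)=\sum_{i=1}^ke^{h_i(x)},
\qquad
h_i(x)=a_i+b_i\cdot x-\tfrac12x^\top A_ix,
\]
where $\alpha_i>0$ and $\phi_i$ is the Gaussian density with covariance matrix $A_i^{-1}$ and mean $\mu_i=A_i^{-1}b_i$. Any $a_i\in\R$, $b_i\in\R^d$ and positive definite $A_i$ may occur. We write $\Cloc$ for locally uniform convergence of functions together with their first two derivatives.

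\begin{definition}
The coindex of a critical point is the number of positive eigenvalues of the Hessian there. A smooth function $f$ is Morse if its Hessian is nonsingular at every critical point. If $f$ is Morse with finitely many critical points, of which $c_j$ have coindex $j$, then its counting polynomial is
\[
\PP_f(t)=\sum_jc_jt^j .
\]
\end{definition}

Thus $f$ has $\PP_f(0)$ modes and $\PP_f(1)$ critical points. We prefer the coindex to the Morse index because it is unchanged by the changes of dimension below.

\subsection{The free energy on the simplex}

Let $\Delta$ be the open simplex of $w\in(0,\infty)^k$ with $\sum_iw_i=1$. Write $a(w)=\sum_iw_ia_i$, define $b(w)$ and $A(w)$ likewise, and set
\begin{equation}\label{eq:free}
F(w)=-\sum_{i=1}^kw_i\log w_i+a(w)+\tfrac12\,b(w)^\top A(w)^{-1}b(w).
\end{equation}
The next lemma is a variational form of the ridgeline reduction of \citet{RayLindsay2005}. It uses the free energy of \citet{NealHinton1998}, as do \citet{OkaharaKobayashi2026} in the homoscedastic case.

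\begin{lemma}\label{lem:free}
The map $w\mapsto A(w)^{-1}b(w)$ is a bijection from the critical points of $F$ on $\Delta$ to those of $\Phi$. It preserves nondegeneracy and coindex.
\end{lemma}

\begin{proof}
Consider $\Psi(x,w)=\sum_iw_i(h_i(x)-\log w_i)$ on $\R^d\times\Delta$. Both diagonal blocks of its Hessian are negative definite. For fixed $x$, the only critical point in $w$ is $w_i=e^{h_i(x)}/\Phi(x)$, where $\Psi=\log\Phi(x)$. For fixed $w$, the only critical point in $x$ is $A(w)^{-1}b(w)$, where $\Psi=F(w)$. Hence the two projections map the critical set of $\Psi$ bijectively onto those of $\log\Phi$ and $F$.

At corresponding points, the Hessians of $\log\Phi$ and $F$ are the Schur complements of the two diagonal blocks. Each therefore has the same nullity and the same number of positive eigenvalues as the Hessian of $\Psi$. Finally, $D^2\log\Phi=D^2\Phi/\Phi$ at a critical point.
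\end{proof}

In particular, the critical points of $\Phi$ stay in a bounded set when the parameters are perturbed slightly, and a Morse mixture has finitely many of them.

\subsection{The Morse inequalities}

\begin{proposition}[Necessary conditions]\label{prop:necessary}
Let $\Phi$ be a Morse mixture with $k$ components in $\R^d$, and let $r_\ast=\min(d,k-1)$. There are unique nonnegative integers $q_0,\dots,q_{r_\ast-1}$ such that
\begin{equation}\label{eq:morse}
\PP_\Phi(t)=1+(1+t)\sum_jq_jt^j .
\end{equation}
\end{proposition}

\begin{proof}
Choose $R$ such that $x\cdot\nabla h_i(x)<0$ for all $i$ when $\|x\|\ge R$, and choose $\tau>0$ smaller than the minimum of $\Phi$ on the closed ball of radius $R$. The set $\{\Phi\ge\tau\}$ is compact and star-shaped, and its interior contains all critical points. By Theorem~\ref{thm:cells}, applied to $-\Phi$, there is a contractible cell complex with $c_j$ cells of dimension $j$. Let $q_j$ be the rank of its boundary map from dimension $j+1$ to dimension $j$. Acyclicity gives $c_0=1+q_0$ and $c_j=q_{j-1}+q_j$ for $j\ge1$, and these equations determine the $q_j$. By Lemma~\ref{lem:free}, $c_j=0$ for $j>r_\ast$, so $q_j=0$ for $j\ge r_\ast$.
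\end{proof}

The vector $q$ in \eqref{eq:morse} is the Morse vector of $\Phi$; trailing zeros are ignored. The numbers of modes and of critical points are
\begin{equation}\label{eq:MN}
M=1+q_0,\qquad N=2M-1+2\sum_{j\ge1}q_j .
\end{equation}

\subsection{Stability of the counting polynomial}

We repeatedly use the following consequence of the inverse function theorem. A nondegenerate zero of a map $\R^r\to\R^r$ has a neighborhood in which every sufficiently $\mathcal C^1$-close map has exactly one zero, and that zero is nondegenerate.

\begin{lemma}[Stability]\label{lem:stable}
Suppose that $f_\eps\to f$ in $\Cloc$ on an open set $U$ as $\eps\to0$, that $f$ is Morse with finitely many critical points, and that the critical points of all the $f_\eps$ lie in one compact subset of $U$. Then, for small $\eps$, $f_\eps$ is Morse and $\PP_{f_\eps}=\PP_f$.
\end{lemma}

\begin{proof}
Near each critical point of $f$ there is exactly one critical point of $f_\eps$, and it is nondegenerate with the same coindex. On the rest of the compact set, $\|\nabla f\|$ is bounded away from zero.
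\end{proof}

\begin{lemma}[Padding]\label{lem:padding}
If $\Phi$ is a Morse mixture with $k_0$ components in $\R^{d_0}$, then for all $d\ge d_0$ and $k\ge k_0$ there is a Morse mixture of $k$ pairwise distinct Gaussians in $\R^d$ with the same counting polynomial. The construction preserves diagonality of the covariance matrices and the number of distinct means.
\end{lemma}

\begin{proof}
Multiplication by a standard Gaussian density in $d-d_0$ new variables adds a negative definite quadratic form in those variables to $\log\Phi$, which does not change the counting polynomial. Next split one component into $k-k_0+1$ equal parts, and multiply the $k$ covariance matrices by scalars close to $1$, chosen to make them distinct. Lemma~\ref{lem:stable} applies.
\end{proof}

For the next lemma, fix positive integer weights $m_1,\dots,m_r$ and put $D_su=(s^{m_1}u_1,\dots,s^{m_r}u_r)$. The weighted degree of $u_1^{e_1}\cdots u_r^{e_r}$ is $\sum_jm_je_j$.

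\begin{lemma}[Localization]\label{lem:local}
Let $P$ be a polynomial on $\R^r$ that is Morse and has weighted degree $\nu$. Suppose that its part $P_\ast$ of weighted degree $\nu$ has no critical point other than $0$. On an open neighborhood $V$ of $0$, let
\[
f_\eps(z)=\eps^\nu P(D_\eps^{-1}z)+E_\eps(z),
\]
where $s^{-\nu}E_\eps\circ D_s\to0$ in $\Cloc$ as $s\to0$, uniformly for $0<\eps\le s$. If the critical points of $f_\eps$ in $V$ tend uniformly to $0$ as $\eps\to0$, then, for small $\eps$, $f_\eps$ is Morse on $V$ with counting polynomial $\PP_P$.
\end{lemma}

\begin{proof}
Put $[z]=\max_j|z_j|^{1/m_j}$. We claim that $[z]=O(\eps)$ at the critical points of $f_\eps$. Otherwise there is a sequence $\eps\to0$, with critical points $z$, along which $s=[z]\to0$ and $\eps/s\to0$. The points $u=D_s^{-1}z$ satisfy $[u]=1$ and are critical for $s^{-\nu}f_\eps\circ D_s$. In this function a monomial of $P$ of weighted degree $e$ carries the factor $(\eps/s)^{\nu-e}$, so the function converges to $P_\ast$ in $\Cloc$. A limit point of the $u$ is then a nonzero critical point of $P_\ast$, a contradiction.

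Now apply Lemma~\ref{lem:stable} to $\eps^{-\nu}f_\eps\circ D_\eps\to P$ on a sufficiently large ball.
\end{proof}

\section{Polynomials with prescribed critical points}\label{sec:model}

The polynomials that we can transfer economically to Gaussian mixtures are those in which each monomial is linear in all variables except possibly one, in the following strong sense.

\begin{definition}
Let $L\ge2$ be even. A model polynomial of degree $L$ on $\R^r$ is a linear combination of the monomials
\begin{equation}\label{eq:monomials}
u_i^{\,e}u_j,\qquad 1\le i,j\le r,\quad 0\le e\le L-1,
\end{equation}
that is Morse and whose homogeneous part of degree $L$ is negative on $\R^r\setminus\{0\}$. The case $i=j$ is allowed in \eqref{eq:monomials}.
\end{definition}

Throughout this section, fix integers $r,n\ge1$ and $q_0,\dots,q_{r-1}\in\{0,\dots,n^r\}$, and put
\[
Q(t)=\sum_{i=0}^{r-1}q_it^i,\qquad L=4n+4,\qquad \langle T\rangle=\min\{n,\max\{T,0\}\}.
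\]
We name the variables $x_1,\dots,x_{r-1},y$. When $r=1$ there are no $x$-variables.

\subsection{Two counting devices}

\begin{lemma}\label{lem:counter}
There is a polynomial $\chi$ of degree $4n+2$, with positive leading coefficient, such that the following holds for every integer $T\le n^r$. All real roots of $\chi(y)=T$ are simple, exactly $\langle T\rangle$ of them have $\chi'<0$, and exactly $\langle T\rangle$ have $\chi'>0$.
\end{lemma}

\begin{proof}
Let $\pi(y)=(1+y^2)^{n+1}\prod_{a=1}^n(y-a)^2$, and choose $\delta\in(0,1/2)$ such that $\pi''>0$ on each interval $[a-\delta,a+\delta]$, $a=1,\dots,n$. Put $\chi(y)=K\pi(y)+y-1/2$. For large $K$ we have $\chi>n^r$ outside the interiors of these intervals. On the $a$th interval, $\chi$ is strictly convex, $\chi>a-1$, and $\chi(a)=a-1/2$. That interval therefore contains no root if $T\le a-1$, and it contains two roots with derivatives of opposite signs if $a\le T\le n^r$.
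\end{proof}

Next let
\[
p(x)=-(1+x^2)^{n+1}\prod_{a=1}^{2n+1}(x-a),
\]
which has degree $4n+3$. Given a polynomial $\tau$, we call a real solution of
\begin{equation}\label{eq:path}
p(x_1)=0,\qquad p(x_j)+\tau(x_{j-1})=0\quad(2\le j\le r-1)
\end{equation}
a path, and we write $\iota(x)$ for the number of $j$ with $p'(x_j)>0$. For $r=1$ there is one empty path.

\begin{lemma}\label{lem:paths}
There are univariate polynomials $\tau,\theta_1,\dots,\theta_{r-1}$ of degree at most $4n+1$ with the following properties. There are finitely many paths, and $p'(x_j)\ne0$ for all $j$ on each of them. The function $T(x)=q_0+\sum_j\theta_j(x_j)$ takes integer values at most $n^r$ on paths, and
\begin{equation}\label{eq:pathsum}
\sum_{x\ \mathrm{a\ path}}\langle T(x)\rangle\,t^{\iota(x)}=Q(t).
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_0$ and $Z_1$ be the sets of real roots of $p$ and $p+\sigma$, where $\sigma>0$ is small. They are disjoint, and each consists of $n$ points with $p'>0$ and $n+1$ points with $p'<0$. Choose three sets of size $n$:
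\[
S_1=Z_0\cap\{p'>0\},\qquad S_2\subset Z_0\cap\{p'<0\},\qquad S_3\subset Z_1\cap\{p'<0\}.
\]
In each of them, give the points the labels $\ell(x)=0,\dots,n-1$. Since $|Z_0\cup Z_1|=4n+2$, interpolation allows us to prescribe $\tau$ and the $\theta_j$ on $Z_0\cup Z_1$. Let $\tau=0$ on $S_1$ and $\tau=\sigma$ at all the other points. Let
\[
\theta_j(x)=
\begin{cases}
q_j-q_{j-1}-n^j\ell(x),&x\in S_1,\\
-n^j\ell(x),&x\in S_2\cup S_3,\\
-K,&x\text{ unlabeled},
\end{cases}
\]
where $K$ is a large positive integer.

A path starts in $Z_0$. After a point of $S_1$ it continues with any point of $Z_0$, and after any other point it continues with any point of $Z_1$. If it visits an unlabeled point, then $T\le0$, so it contributes nothing to \eqref{eq:pathsum}. Every other path has its first $i$ coordinates in $S_1$, the next one (if any) in $S_2$, and the rest in $S_3$, for some $0\le i\le r-1$. For such a path $\iota(x)=i$ and
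\[
T(x)=q_i-nv,\qquad v=\sum_{j=1}^{r-1}n^{j-1}\ell(x_j).
\]
For each $i$, the integer $v$ takes every value in $\{0,\dots,n^{r-1}-1\}$ exactly once. Since $0\le q_i\le n^r$, we have $\sum_v\langle q_i-nv\rangle=q_i$.
\end{proof}

\subsection{Critical points in pairs}

\begin{proposition}\label{prop:pairs}
Let $f$ and $g$ be the antiderivatives of $p$ and $\chi$ that vanish at $0$. For small $\beta>0$, the polynomial
\[
P(x,y)=\sum_{j=1}^{r-1}\beta^jf(x_j)+\sum_{j=2}^{r-1}\beta^jx_j\tau(x_{j-1})+\beta^r\bigl(g(y)-yT(x)\bigr)
\]
is Morse on $\R^r$, and $\PP_P(t)=(1+t)Q(t)$.
\end{proposition}

\begin{proof}
Divide the $j$th partial derivative by $\beta^j$. The critical equations become
\begin{align*}
p(x_j)+\tau(x_{j-1})+\beta x_{j+1}\tau'(x_j)-\beta^{r-j}y\,\theta_j'(x_j)&=0\qquad(1\le j\le r-1),\\
\chi(y)-T(x)&=0,
\end{align*}
where terms involving $x_0$ or $x_r$ are omitted. The left side of the $j$th equation is $-x_j^{4n+3}$ plus terms of lower total degree. That of the last equation is a fixed positive multiple of $y^{4n+2}$ plus terms of lower total degree. The equation belonging to a coordinate of largest absolute value shows that the solutions are bounded uniformly for $\beta\in[0,1]$.

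At $\beta=0$ the solutions are the pairs $(x,y)$ in which $x$ is a path and $\chi(y)=T(x)$. The Jacobian matrix there is triangular, with the nonzero diagonal entries
\begin{equation}\label{eq:diagonal}
p'(x_1),\ \dots,\ p'(x_{r-1}),\ \chi'(y).
\end{equation}
For small $\beta>0$, the critical points of $P$ are therefore nondegenerate and correspond bijectively to these pairs.

The Hessian of $P$ is $\diag(\beta,\dots,\beta^r)$ times the Jacobian matrix. Hence, for small $\beta$, the successive ratios of its leading principal minors have the signs of the numbers \eqref{eq:diagonal}. By Jacobi's signature rule, the coindex is the number of positive terms in \eqref{eq:diagonal}. By Lemma~\ref{lem:counter}, a path $x$ thus contributes $\langle T(x)\rangle t^{\iota(x)}(1+t)$ to $\PP_P$, and \eqref{eq:pathsum} completes the proof.
\end{proof}

\subsection{Adding the last mode}

The polynomial $P$ has odd degree in $y$. We now bend it downward at infinity in a way that creates exactly one further critical point.

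\begin{theorem}\label{thm:model}
There is a model polynomial $W$ of degree $L=4n+4$ on $\R^r$ with
\[
\PP_W(t)=1+(1+t)Q(t).
\]
\end{theorem}

\begin{proof}
Take $P$ from Proposition~\ref{prop:pairs}. Give each $x_j$ the weight $L-1$ and give $y$ the weight $L$. The mixed monomials of $P$ have total degree at most $L-2$, and hence weighted degree less than $\nu=L(L-1)$. After rescaling each variable by a positive constant, the part of $P$ of highest weighted degree is therefore
\[
P_\ast=\frac{y^{L-1}}{L-1}-\sum_j\frac{x_j^L}{L},
\]
whose only critical point is $0$. Define
\[
E=y^{L-1}\sum_jx_j-\frac{1+(r-1)(L-1)}{L}\,y^L,
\qquad
W_\eps=\eps^\nu P\circ D_\eps^{-1}+E.
\]
All monomials of $W_\eps$ have the form \eqref{eq:monomials}. As $\eps\to0$, the coefficients of $W_\eps$ converge to those of
\[
W_0=P_\ast+E=\frac{y^{L-1}}{L-1}-\frac{y^L}{L}-\sum_jH(x_j,y),
\qquad
H(x,y)=\frac{x^L-y^L}{L}-y^{L-1}(x-y).
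\]
By strict convexity of $x^L$, we have $H\ge0$, with equality only when $x=y$. The homogeneous part of $W_\eps$ of degree $L$ is $-y^L/L-\sum_jH(x_j,y)$ for every $\eps$, and it is negative away from $0$. By Euler's identity, the critical points of $W_\eps$ are bounded uniformly for small $\eps$. They can therefore accumulate only at critical points of $W_0$.

The equations $\partial W_0/\partial x_j=0$ give $x_j=y$, and the remaining equation then reads $y^{L-2}(1-y)=0$. Thus the critical points of $W_0$ are $0$ and $(1,\dots,1)$. At the latter, the Hessian is the negative definite form $-dy^2-(L-1)\sum_j(dx_j-dy)^2$. So $W_\eps$ has exactly one critical point nearby, and it is a nondegenerate maximum. Near $0$, Lemma~\ref{lem:local} applies, because every monomial of $E$ has weighted degree greater than $\nu$. Hence $\PP_{W_\eps}=1+\PP_P$ for small $\eps$.
\end{proof}

\section{From polynomials to Gaussian mixtures}\label{sec:transfer}

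Our two transfer arguments reproduce a model polynomial only up to certain additional terms. The following lemma shows that these terms are harmless.

\begin{lemma}\label{lem:absorb}
Let $W$ be a model polynomial, and let $R$ be a polynomial with $u\cdot\nabla R(u)\ge0$ for all $u$. For large $\Lambda>0$, the polynomial $\Lambda W-R$ is Morse with counting polynomial $\PP_W$.
\end{lemma}

\begin{proof}
Outside a fixed ball, $u\cdot\nabla W<0$, and hence $u\cdot\nabla(W-R/\Lambda)<0$. Apply Lemma~\ref{lem:stable}.
\end{proof}

\subsection{Mixtures with few components}

We choose the covariance matrices so that the last term of \eqref{eq:free} nearly cancels the entropy, and we then encode $W$ in small changes of the means and weights.

\begin{proposition}\label{prop:few}
Let $W$ be a model polynomial of degree $L$ on $\R^r$. There is a Morse mixture $\Phi$ with $r+1$ components in dimension $(r+1)(L-1)$, with diagonal covariance matrices, such that $\PP_\Phi=\PP_W$. Moreover, the sum of its first $r$ components is Morse and has exactly one critical point.
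\end{proposition}

\begin{proof}
Put $k=r+1$ and $z_i=kw_i-1$. We use $z=(z_1,\dots,z_r)$ as coordinates on $\Delta$, so that $z_k=-z_1-\dots-z_r$. Then
\[
-\sum_{i=1}^kw_i\log w_i=\log k-\frac1k\sum_{i=1}^k\lambda(z_i),
\qquad
\lambda(x)=(1+x)\log(1+x)-x=\int_0^1\frac{x^2}{1+\xi x}\,(1-\xi)\,d\xi .
\]
Let $\xi_1,\dots,\xi_{L-1}\in(0,1)$ and $\gamma_1,\dots,\gamma_{L-1}>0$ be the Gaussian quadrature nodes and weights for the measure $(1-\xi)\,d\xi$ on $[0,1]$, and define
\[
\rho(x)=\lambda(x)-\sum_{s=1}^{L-1}\frac{\gamma_sx^2}{1+\xi_sx}\qquad(x\ge-1).
\]
For $x>-1$, $\rho''(x)$ is the quadrature error for the function $\xi\mapsto2(1+\xi x)^{-3}$. By Theorem~\ref{thm:quadrature}, it equals a fixed positive constant times $x^{2L-2}(1+\xi x)^{-2L-1}$, for some $\xi\in[0,1]$ depending on $x$. Since $\rho(0)=\rho'(0)=0$, it follows that
\begin{equation}\label{eq:rho}
\rho''(x)>0\quad(x\ne0),\qquad \rho(x)=\kappa x^{2L}+O(x^{2L+1})\quad\text{with }\kappa>0.
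\end{equation}

Write $u_k=-u_1-\dots-u_r$. By Lemma~\ref{lem:absorb}, after replacing $W$ by a large multiple we may assume that
\[
\widetilde W(u)=W(u)-\kappa\sum_{i=1}^ku_i^{2L}
\]
is Morse with counting polynomial $\PP_W$. By \eqref{eq:monomials}, we can write
\[
W(u)=\omega_0\cdot u+\sum_{i=1}^ru_i\,\bigl(u\cdot\omega_i(u_i)\bigr),
\]
where $\omega_0\in\R^r$ and $\omega_1,\dots,\omega_r$ are $\R^r$-valued polynomials of degree at most $L-2$. Put $\omega_k=0$. The nodes are distinct, so a Vandermonde system determines vectors $\delta_{is}\in\R^r$ such that
\begin{equation}\label{eq:jets1}
\sum_{s=1}^{L-1}\frac{2\gamma_s\delta_{is}}{1+\xi_sx}
\quad\text{and}\quad
\eps^{2L-2}\omega_i(x/\eps)
\end{equation}
have the same Taylor polynomial of degree $L-2$ at $x=0$. The coefficients of the second expression are $O(\eps^L)$, so $\delta_{is}=O(\eps^L)$.

Index the coordinates of $\R^{k(L-1)}$ by the pairs $(i,s)$, and set
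\[
A(w)=\diag(1+\xi_sz_i),\qquad
b(w)_{is}=\sqrt{2\gamma_s/k}\,(z_i+\delta_{is}\cdot z),\qquad
a(w)=\frac{\eps^{2L-1}}{k}\,\omega_0\cdot z-\log k .
\]
These functions are affine in $w$, and $A(w)$ is positive definite on the closed simplex because $z_i\ge-1$ and $0<\xi_s<1$. Their values at the vertices therefore define a mixture $\Phi$ with diagonal covariance matrices. By \eqref{eq:free}, $k$ times its free energy is
\[
f_\eps(z)=-\sum_{i=1}^k\rho(z_i)+\eps^{2L-1}\omega_0\cdot z
+\sum_{i,s}\frac{2\gamma_sz_i\,(\delta_{is}\cdot z)}{1+\xi_sz_i}
+\sum_{i,s}\frac{\gamma_s(\delta_{is}\cdot z)^2}{1+\xi_sz_i}.
\]

Let $f_0=-\sum_i\rho(z_i)$. The difference $f_\eps-f_0$ tends to zero with its first two derivatives, uniformly on the closed simplex. By \eqref{eq:rho}, $f_0$ is strictly concave with its maximum at $0$. Concavity gives
\begin{equation}\label{eq:concave}
z\cdot\nabla f_0(z)\le f_0(z)-f_0(0),
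\end{equation}
and the right side is bounded above by a negative constant outside any neighborhood of $0$. Hence all critical points of $f_\eps$ in $\Delta$ tend uniformly to $0$.

By \eqref{eq:rho} and \eqref{eq:jets1},
\[
f_\eps(z)=\eps^{2L}\widetilde W(z/\eps)+E_\eps(z),
\qquad
E_\eps=E^{(1)}+\eps^LE^{(2)}_\eps+\eps^{2L}E^{(3)}_\eps .
\]
Here $E^{(1)}$, $E^{(2)}_\eps$ and $E^{(3)}_\eps$ are linear combinations, with bounded coefficients, of finitely many fixed analytic functions that vanish at $0$ to orders at least $2L+1$, $L+1$ and $2$, respectively. For $\eps\le s$, the function $s^{-2L}E_\eps(su)$ and its first two derivatives are therefore $O(s)$ on compact sets. Lemma~\ref{lem:local}, with all weights equal to $1$ and $\nu=2L$, gives $\PP_{f_\eps}=\PP_{\widetilde W}=\PP_W$ for small $\eps$. The first assertion follows from Lemma~\ref{lem:free}.

The second assertion is clear if $r=1$. For $r\ge2$, the free energy of the first $r$ components is the restriction of $f_\eps/k$ to the face $w_k=0$, on which $z_1+\dots+z_r=1$. The restriction of $f_0$ is strictly concave, with its maximum at $(1/r,\dots,1/r)$, and this maximum is nondegenerate because $\rho''(1/r)>0$. The analogue of \eqref{eq:concave} confines the critical points of the restriction of $f_\eps$ to a small neighborhood of that point, and Lemma~\ref{lem:stable} applies.
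\end{proof}

\subsection{Mixtures in low dimension}

\begin{proposition}\label{prop:low}
Let $W$ be a model polynomial of degree $L$ on $\R^r$. There is a Morse mixture $\Phi$ with $rL$ components in $\R^r$, with diagonal covariance matrices, such that $\PP_\Phi=\PP_W$.
\end{proposition}

\begin{proof}
This time let $\xi_1,\dots,\xi_L$ and $\gamma_1,\dots,\gamma_L$ be the Gaussian quadrature nodes and weights for the standard normal distribution. Put
\[
\psi_s(x)=\gamma_se^{\xi_sx-x^2/2},\qquad G(x)=\sum_{s=1}^L\psi_s(x).
\]
The quadrature reproduces the moments of order less than $2L$, so $G(x)=1+O(x^{2L})$. Thus $e^{x^2/2}G'(x)=\sum_s\gamma_s(\xi_s-x)e^{\xi_sx}$ vanishes to order at least $2L-1$ at $0$. By Theorem~\ref{thm:zeros}, the order is exactly $2L-1$ and there is no other real zero. Considering the sign for large $|x|$, we obtain
\begin{equation}\label{eq:G}
xG'(x)<0\quad(x\ne0),\qquad G(x)=1-\kappa x^{2L}+O(x^{2L+1})\quad\text{with }\kappa>0 .
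\end{equation}

By Lemma~\ref{lem:absorb}, we may assume that
\[
\widetilde W(u)=W(u)-\kappa\sum_{i=1}^ru_i^{2L}-r\|u\|^2
\]
is Morse with counting polynomial $\PP_W$. Write $W(u)=\sum_{i=1}^ru\cdot\omega_i(u_i)$, where the $\omega_i$ are $\R^r$-valued polynomials of degree at most $L-1$. The Taylor polynomials of degree $L-1$ of $\psi_1,\dots,\psi_L$ are linearly independent, again by Vandermonde's determinant. Hence there are vectors $\delta_{is}=O(\eps^L)$ in $\R^r$ such that
\begin{equation}\label{eq:jets2}
\Omega_i(x):=\sum_{s=1}^L\psi_s(x)\delta_{is}=\eps^{2L-1}\omega_i(x/\eps)+\eps^Lx^L\Theta_{i,\eps}(x),
\end{equation}
where $\Theta_{i,\eps}$ and its derivatives are locally bounded, uniformly in $\eps$. Define
\[
\Phi_\eps(z)=e^{-\eta\|z\|^2}\sum_{i=1}^rS_i(z),
\qquad
S_i(z)=\sum_{s=1}^L\psi_s(z_i)e^{\delta_{is}\cdot z},
\qquad
\eta=\eps^{2L-2}.
\]
This is a mixture of $rL$ Gaussians with diagonal covariance matrices. By \eqref{eq:G} and \eqref{eq:jets2},
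\[
S_i(\eps u)=1+\eps^{2L}\bigl(u\cdot\omega_i(u_i)-\kappa u_i^{2L}\bigr)+O(\eps^{2L+1})
\]
on compact sets, with the same error bound for the derivatives in $u$. Since $\eta\|\eps u\|^2=\eps^{2L}\|u\|^2$, it follows that
\[
\eps^{-2L}\bigl(\Phi_\eps(\eps u)-r\bigr)\longrightarrow\widetilde W(u)\qquad\text{in }\Cloc .
\]
In Appendix~\ref{app:radial} we show that there is a constant $R$ such that, for small $\eps$ and every $i$,
\begin{equation}\label{eq:radial}
z\cdot\nabla S_i(z)<2\eta\|z\|^2S_i(z)\qquad(\|z\|\ge R\eps).
\end{equation}
Summing over $i$ gives $z\cdot\nabla\Phi_\eps(z)<0$ for $\|z\|\ge R\eps$. All critical points of the rescaled function thus lie in the ball of radius $R$, and Lemma~\ref{lem:stable} completes the proof.
\end{proof}

\subsection{Mixtures with two distinct means}

One additional dimension suffices to move all but one of the means to the origin, and the effect on the critical points can be computed exactly.

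\begin{proposition}\label{prop:two}
Let $k\ge2$, and suppose that $\Phi=\sum_{i\le k}\alpha_i\phi_i$ and $\Phi^-=\sum_{i<k}\alpha_i\phi_i$ are Morse mixtures in $\R^d$. There is a Morse mixture $\widehat\Phi$ with $k$ components in $\R^{d+1}$, of which $k-1$ have mean $0$, such that
\[
\PP_{\widehat\Phi}(t)=1+\PP_\Phi(t)+t\,\PP_{\Phi^-}(t).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\section{Realization and sharpness}\label{sec:main}

\subsection{A converse to the Morse inequalities}

\begin{theorem}[Realization]\label{thm:main}
Let $d,k,r,n$ be positive integers with
\[
r\le\min(d,k-1),\qquad \max(d,k)\ge4(r+1)(n+1),
\]
and let $q\in\{0,1,\dots,n^r\}^r$.
\begin{enumerate}[(a)]
\item There is a Morse mixture of $k$ distinct Gaussians in $\R^d$, with diagonal covariance matrices, whose Morse vector is $q$.
\item If $d\ge4(r+1)(n+1)$ and $q_0\ge1$, then there is a Morse mixture of $k$ distinct Gaussians in $\R^d$, with only two distinct means, whose Morse vector is $q$.
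\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take the model polynomial of degree $L=4(n+1)$ from Theorem~\ref{thm:model}. If $d\ge(r+1)L$, apply Proposition~\ref{prop:few}. Otherwise $k\ge(r+1)L$, and we apply Proposition~\ref{prop:low}. In either case the resulting mixture has at most $k$ components and dimension at most $d$, so Lemma~\ref{lem:padding} finishes the proof.

For (b), apply Theorem~\ref{thm:model} and Proposition~\ref{prop:few} to $(q_0-1,q_1,\dots,q_{r-1})$. The resulting mixture has $\PP_{\Phi^-}=1$, so Proposition~\ref{prop:two} adds $1+t$ to its counting polynomial. This gives the Morse vector $q$ in dimension $(r+1)(L-1)+1\le d$. Lemma~\ref{lem:padding} again applies.
\end{proof}

\begin{corollary}\label{cor:aim}
Let $d\ge1$, $k\ge2$ and $r_\ast=\min(d,k-1)$, and let $B(d,k)$ be as in \eqref{eq:B}. Every $q\in\{0,\dots,B(d,k)\}^{r_\ast}$ is the Morse vector of a $k$-component mixture in $\R^d$ with diagonal covariance matrices.
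\end{corollary}

\begin{proof}
Put $r=r_\ast$ and $D=\max(d,k-1)$. Then
\[
m_{\mathrm{AIM}}(d,k)=\binom{D+r}{r}\le\left(\frac{e(D+r)}{r}\right)^r .
\]
If $D<16r$, this is less than $70^r$. Hence $q=0$, which is realized by padding a single Gaussian. If $D\ge16r$, put $n=\lfloor D/(8r)\rfloor-1\ge1$. Then $4(r+1)(n+1)\le D$ and $D/(8r)<n+2\le3n$. Therefore
\[
\frac{e(D+r)}{r}\le\frac{17e}{16}\cdot\frac Dr<\frac{17e}{16}\cdot24n<70n .
\]
Thus $B(d,k)\le n^r$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\begin{corollary}[Sharpness of the factor of two]\label{cor:half}
Let $d\ge1$ and $k\ge2$, and let $N\le2B(d,k)+1$ be an odd positive integer. Some Morse mixture with $k$ components in $\R^d$ has exactly $N$ critical points and $(N+1)/2$ modes. If $d\ge2$ and $k\ge3$, then the possible numbers of modes of such mixtures with $N$ critical points are exactly $1,2,\dots,(N+1)/2$.
\end{corollary}

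\begin{proof}
To obtain $M$ modes, apply Corollary~\ref{cor:aim} with $q_0=M-1$, $q_1=(N+1)/2-M$, and all other entries zero. No other values of $M$ are possible, by \eqref{eq:MN}.
\end{proof}

The bound $B(d,k)$ has order $d^{k-1}$ for fixed $k$ and order $k^d$ for fixed $d$. When $d$ and $k$ are comparable, Theorem~\ref{thm:main} should instead be used with a smaller $r$. For example, if $d=k\ge24$, the choice $n=2$ gives equality in \eqref{eq:halving} with $2^{\lfloor k/12\rfloor-1}+1$ modes.

\subsection{Optimality for a fixed number of components}

To see that this range has the correct order for fixed $k$, we need to remove one factor of $d$ from the bound $O_k(d^k)$ of \citet[Theorem~3.12]{Nguyen2026}. It is enough to apply Khovanskii's Rolle argument directly to the free energy.

\begin{proposition}\label{prop:upper}
A mixture with $k\ge2$ components in $\R^d$ has at most $(4k^kd)^{k-1}$ nondegenerate critical points.
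\end{proposition}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Since $2B(d,k)+1\ge d^{k-1}/(70^{k-1}(k-1)!)$, the range of $N$ in Corollary~\ref{cor:half} extends to a positive fraction, depending only on $k$, of the largest possible number of critical points of a Morse mixture. More precisely, the dimension needed for each individual Morse vector is determined up to such a factor.

\begin{theorem}[Least dimension]\label{thm:least}
Let $k\ge2$. The Morse vectors of $k$-component mixtures, taken over all dimensions, are exactly the elements $q$ of $\mathbb Z_{\ge0}^{k-1}$. With $N=1+2\sum_jq_j$, the least dimension $d_k(q)\ge1$ in which $q$ occurs satisfies
\[
\frac{N^{1/(k-1)}}{4k^k}\le d_k(q)\le12k\,N^{1/(k-1)} .
\]
If $q_0\ge1$, the same bounds hold among mixtures with only two distinct means.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:necessary}, and the lower bound is Proposition~\ref{prop:upper}. For the remaining claims, apply Theorem~\ref{thm:main} with $r=k-1$, $n=\lceil N^{1/(k-1)}\rceil$ and $d=4k(n+1)\le12kN^{1/(k-1)}$.
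\end{proof}

In the same way, Theorem~\ref{thm:main}(a) with $r=d$ shows that every $q\in\mathbb Z_{\ge0}^d$ occurs in $\R^d$ with at most $12(d+1)N^{1/d}$ components.

\begin{remark}[Affine rank]
For homoscedastic mixtures, \citet{Nguyen2026} bounds the number of critical points in terms of $k$ and the affine rank of the means. Theorem~\ref{thm:least} shows that, with unequal covariance matrices, affine rank one already permits order $d^{k-1}$ modes for fixed $k$. This is the largest order possible for any rank. Affine rank zero permits only one critical point, by Lemma~\ref{lem:free}.
\end{remark}

\begin{remark}[The homoscedastic case]\label{rem:hom}
Theorem~\ref{thm:main} fails if the covariance matrices must coincide. In that case the Hessian of $F$ is the form $v\mapsto C(v)-\sum_iv_i^2/w_i$ on $\{\sum_iv_i=0\}$, where the quadratic form $C$ does not depend on $w$. For each $v$ this is concave in $w$, so the set on which the Hessian is positive definite is convex. The function $F$ is strictly convex on that set and has at most one critical point there. Hence $q_{k-2}=c_{k-1}\le1$ in every dimension.
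\end{remark}

\subsection{A numerical comparison}

Table~\ref{tab:comparison} lists the number $n^{r_\ast}+1$ of modes supplied by Theorem~\ref{thm:main}(a), for the largest admissible $n$. These mixtures attain equality in \eqref{eq:halving}. For comparison, the table includes the lower bound $L_{\mathrm{best}}(d,k)$ of \citet{Nguyen2026}, which places no restriction on the other critical points. For fixed $k\ge3$ and large $d$ our count is the larger one, despite this restriction. For fixed $d\ge2$ it has the same order in $k$, with a smaller constant.

\begin{table}[htbp]
\centering
\caption{Numbers of modes attained with the least possible number of critical points.}
\label{tab:comparison}
\small
\begin{tabular}{cccccc}
\toprule
$d$ & $k$ & $n$ & $n^{r_\ast}+1$ & $L_{\mathrm{best}}(d,k)$ & $m_{\mathrm{AIM}}(d,k)$\\
\midrule
300 & 3 & 24 & $577$ & $302$ & $4.55\times10^{4}$\\
1200 & 3 & 99 & $9802$ & $1202$ & $7.22\times10^{5}$\\
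1600 & 4 & 99 & $9.70\times10^{5}$ & $6.42\times10^{5}$ & $6.85\times10^{8}$\\
1000 & 5 & 49 & $5.76\times10^{6}$ & $2.51\times10^{5}$ & $4.21\times10^{10}$\\
560 & 7 & 19 & $4.70\times10^{7}$ & $7.90\times10^{4}$ & $4.45\times10^{13}$\\
2 & 1200 & 99 & $9802$ & $7.21\times10^{5}$ & $7.21\times10^{5}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Up to the size $70^{-\min(d,k-1)}m_{\mathrm{AIM}}(d,k)$, the critical-point counts of heteroscedastic Morse mixtures obey no constraints beyond the Morse inequalities and the bound $\min(d,k-1)$ on the coindex. In this range, no bound on the number of modes in terms of the number of critical points can improve on \eqref{eq:halving}. The inequality can also lose almost everything, since for $d\ge2$ and $k\ge3$ the same numbers of critical points occur with a single mode. For fixed $k$ the range has the optimal order, and restricting the affine rank of the means to one does not lower that order.

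Several questions remain. We have not optimized the constant $70$, and we do not determine $m(d,k)$. In particular, further constraints may appear close to the largest possible number of critical points. For fixed $d$, we do not prove that $N^{1/d}$ is the least possible order for the number of components. Our constructions are perturbative and give no useful lower bound on the depth of the valleys between modes. Finally, Remark~\ref{rem:hom} shows that homoscedastic mixtures satisfy additional inequalities, and it would be interesting to describe all of them.

\appendix

\section{External results}\label{app:external}

Besides the theorems of Sard and B\'ezout and standard linear algebra, we use three classical results. They can be found in \citet[Section~3]{Milnor1963}, \citet[Section~1.4]{Gautschi2004} and \citet[Part~V, Problem~75]{PolyaSzego1976}, respectively.

\begin{theorem}[Cell decomposition]\label{thm:cells}
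Let $f$ be a Morse function on a smooth manifold, and let $a$ be a regular value such that $\{f\le a\}$ is compact. Then $\{f\le a\}$ is homotopy equivalent to a finite cell complex with one $j$-cell for each critical point in $\{f\le a\}$ at which the Hessian has $j$ negative eigenvalues.
\end{theorem}

\begin{theorem}[Gaussian quadrature]\label{thm:quadrature}
Let $\mu$ be a measure with a positive density on an open interval $I$ and with all moments finite, and let $m\ge1$. There are distinct nodes $\xi_1,\dots,\xi_m\in I$ and weights $\gamma_1,\dots,\gamma_m>0$ such that $\int f\,d\mu=\sum_s\gamma_sf(\xi_s)$ for every polynomial $f$ of degree less than $2m$. If $I$ is bounded, there is a constant $C>0$ such that every $f\in\mathcal C^{2m}(\overline I)$ satisfies
\[
\int f\,d\mu-\sum_{s=1}^m\gamma_sf(\xi_s)=Cf^{(2m)}(\xi)\qquad\text{for some }\xi\in\overline I .
\]
\end{theorem}

\begin{theorem}[Zeros of exponential polynomials]\label{thm:zeros}
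If $\xi_1,\dots,\xi_m$ are distinct real numbers and $p_1,\dots,p_m$ are nonzero real polynomials, then $\sum_sp_s(x)e^{\xi_sx}$ has at most $\sum_s(1+\deg p_s)-1$ real zeros, counted with multiplicity.
\end{theorem}

\section{Proofs and technical results}\label{app:deferred}

\subsection{Proof of the radial estimate \eqref{eq:radial}}\label{app:radial}

\begin{proof}
Fix $i$, and write $x=z_i$, $v_s=\delta_{is}\cdot z$ and $\zeta=\eps^L\|z\|$. All constants below are positive and independent of $\eps$ and $z$. We have $|v_s|\le C_0\zeta$ and $\eta\|z\|^2=\eps^{-2}\zeta^2$, and
\begin{equation}\label{eq:radial-derivative}
z\cdot\nabla S_i=\sum_s\psi_s(x)e^{v_s}\bigl[x(\xi_s-x)+v_s\bigr].
\end{equation}
Choose $X>0$ such that $x(\xi_s-x)\le-1$ for all $s$ when $|x|\ge X$.

If $|x|\ge X$, then each bracket in \eqref{eq:radial-derivative} is at most $-1+C_0\zeta\le C_0^2\zeta^2/4$. If $\zeta\ge1$, then each bracket is at most $\xi_s^2/4+C_0\zeta\le(\xi_s^2/4+C_0)\zeta^2$. In both cases the brackets are less than $2\eps^{-2}\zeta^2$ for small $\eps$, which gives \eqref{eq:radial}.

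It remains to treat $|x|\le X$ and $\zeta\le1$. Here the $v_s$ are bounded, so $S_i\ge\kappa_1$ for a constant $\kappa_1$. Expanding $e^{v_s}$ in \eqref{eq:radial-derivative}, and using $\psi_s'(x)=(\xi_s-x)\psi_s(x)$, gives
\[
z\cdot\nabla S_i=xG'(x)+z\cdot\bigl(\Omega_i(x)+x\Omega_i'(x)\bigr)+O(\zeta^2).
\]
On $|x|\le X$, \eqref{eq:G} and \eqref{eq:jets2} imply
\[
xG'(x)\le-\kappa_2x^{2L},
\qquad
\|\Omega_i(x)+x\Omega_i'(x)\|\le C_1\bigl(\eps^{2L-1}+\eps^L|x|^{L-1}\bigr).
\]
With $z=\eps u$, we obtain
\[
\eps^{-2L}\bigl(z\cdot\nabla S_i-2\eta\|z\|^2S_i\bigr)
\le-\kappa_2u_i^{2L}+C_1\|u\|\bigl(1+|u_i|^{L-1}\bigr)+(C_2\eps^2-2\kappa_1)\|u\|^2 .
\]
The middle term is at most $\kappa_1\|u\|^2/2+C_3(1+u_i^{2L-2})$, and $C_3(1+u_i^{2L-2})-\kappa_2u_i^{2L}$ is bounded above by a constant $C_4$. For small $\eps$, the right side is therefore at most $C_4-\kappa_1\|u\|^2$. This is negative when $\|u\|\ge R$, for any $R>\sqrt{C_4/\kappa_1}$.
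\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

\begin{proof}
For $(x,y)\in\R^d\times\R$ and $K>0$, define
\begin{gather*}
G(x,y)=e^{(1-y^2)/2}\sum_{i<k}\alpha_i\phi_i\bigl(x+(1-y)\mu_i\bigr),
\qquad
g_K(y)=e^{-K(y-1)^2/2},\\
\widehat\Phi_K(x,y)=G(x,y)+\alpha_k\phi_k(x)g_K(y).
\end{gather*}
The $i$th term of $G$ is a positive multiple of $e^{-Q_i/2}$, where $Q_i=(x-y\mu_i)^\top A_i(x-y\mu_i)+y^2$ is a positive definite quadratic form. So $\widehat\Phi_K$ is a mixture with $k-1$ means at $0$ and one at $(\mu_k,1)$. Also $G(x,1)=\Phi^-(x)$, and
\begin{equation}\label{eq:centered}
(x,y)\cdot\nabla G(x,y)<0\qquad\text{for }(x,y)\ne0 .
\end{equation}
The only critical point of $G$ is a nondegenerate maximum at the origin.

The critical points of $\widehat\Phi_K$ are bounded uniformly in $K$. Indeed, by Lemma~\ref{lem:free}, each of them minimizes a positive combination of $Q_1,\dots,Q_{k-1}$ and a nonnegative quadratic that vanishes at $(\mu_k,1)$. It therefore satisfies $Q_i\le Q_i(\mu_k,1)$ for some $i<k$. With $v=g_K'(y)$, the critical equations are
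\begin{equation}\label{eq:two-system}
\nabla_xG(x,y)+g_K(y)\,\alpha_k\nabla\phi_k(x)=0,
\qquad
\partial_yG(x,y)+\alpha_k\phi_k(x)\,v=0 .
\end{equation}
Hence $v$ is also uniformly bounded at critical points. Put $a=\sqrt K(1-y)$, so that
\[
g_K=e^{-a^2/2},\qquad v=\sqrt K\,a\,e^{-a^2/2},\qquad g_K''=K(a^2-1)e^{-a^2/2}.
\]
On each of the regions $|a|<1$ and $a>1$, we may use $v$ as a coordinate in place of $y$. In that coordinate, $dy/dv=1/g_K''$ and $dg_K/dv=v/g_K''$. We now let $K\to\infty$ and find three families of critical points.

First, on $\{y\ne1\}$ we have $\widehat\Phi_K\to G$ in $\Cloc$. This gives one nondegenerate maximum near the origin.

Second, consider $|a|<1$, with $v$ in a compact subset of $\R$. Then $a\to0$, so $y\to1$, $g_K\to1$ and $g_K''\to-\infty$. In the variables $(x,v)$, the system \eqref{eq:two-system} therefore converges locally in $\mathcal C^1$ to
\[
\nabla\Phi(x)=0,\qquad\partial_yG(x,1)+\alpha_k\phi_k(x)\,v=0 .
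\]
This limit has one solution for each critical point of $\Phi$, and the solution is nondegenerate. At the resulting critical point of $\widehat\Phi_K$, the $xx$-block of the Hessian tends to $D^2\Phi$, the mixed entries are bounded, and the $yy$-entry tends to $-\infty$. Taking the Schur complement of that entry shows that the coindex is unchanged. This family contributes $\PP_\Phi$.

Third, consider $a>1$, with $v$ in a compact subset of $(0,\infty)$. Then $a\to\infty$ and $a=O(\sqrt{\log K})$. Thus $y\to1$, $g_K\to0$ and $g_K''=\sqrt K\,v\,(a-1/a)\to+\infty$. The limiting system is the one above with $\Phi^-$ in place of $\Phi$. At a critical point $x$ of $\Phi^-$, \eqref{eq:centered} gives $\partial_yG(x,1)<0$, so the corresponding value of $v$ is indeed positive. The $yy$-entry of the Hessian now tends to $+\infty$, and the coindex increases by one. This family contributes $t\,\PP_{\Phi^-}$.

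To see that there are no other critical points for large $K$, take any sequence of critical points with $K\to\infty$. Since $v$ is bounded, we may pass to a subsequence along which $(x,y,v)$ converges and either $a\to0$ or $|a|\to\infty$. If $\lim y\ne1$, the limit is a critical point of $G$, and so it is the origin. If $a\to0$, the limit solves the limiting system of the second family. If $y\to1$ and $|a|\to\infty$, then $g_K\to0$, so $\lim x$ is a critical point of $\Phi^-$ and $\lim v>0$. This forces $a>1$, and the limit solves the limiting system of the third family. In each case, local uniqueness shows that the points of the subsequence eventually belong to one of the three families. Thus $\widehat\Phi=\widehat\Phi_K$ has the required properties for large $K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

The induction below is the Rolle argument of \citet{Khovanskii1991}, adapted to the simplex.

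\begin{proof}
Put $m=k-1$, use $w_1,\dots,w_m$ as coordinates on $\Delta$, and let $G_i=\partial F/\partial w_i$. By Lemma~\ref{lem:free}, we must count the nondegenerate solutions of $G_1=\dots=G_m=0$. Let
\[
\Pi=w_1\cdots w_k,\qquad\vartheta=\Pi\cdot(\det A(w))^3>0 .
\]
The last term of \eqref{eq:free} is a polynomial of degree at most $d+1$ divided by $\det A(w)$, which has degree at most $d$. Hence each $\vartheta\,\partial G_i/\partial w_j$ is a polynomial of degree at most $E_0=3d+k-1$.

For $0\le j\le m$ and $E\ge E_0$, consider systems that set $G_1,\dots,G_j$ and $m-j$ polynomials of degree at most $E$ equal to constants. Let $Z(j,E)$ be the supremum of their numbers of nondegenerate solutions in $\Delta$. B\'ezout's theorem gives $Z(0,E)\le E^m$. We claim that
\begin{equation}\label{eq:rolle}
Z(j,E)\le2Z(j-1,mE)\qquad(1\le j\le m).
\end{equation}

Mark finitely many nondegenerate solutions of such a system. They persist under small changes of the constants. By Sard's theorem, we may thus assume that the $m-1$ equations other than the one for $G_j$ have independent differentials along their solution set $\Gamma$. Then $\Gamma$ is a smooth curve that is closed in $\Delta$; for $m=1$ it is $\Delta$ itself. Let $J$ be $\vartheta^j$ times the Jacobian determinant of the full system. It is a polynomial of degree at most $mE$, and the derivative of $G_j$ along a component of $\Gamma$ is $J$ times a continuous nonvanishing function.

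On an arc of $\Gamma$ between consecutive marked points, $G_j$ is nonconstant and has equal values at the two ends. Hence $J$ takes both signs inside the arc, and so it takes all small positive values there. A compact component has as many such arcs as marked points. A noncompact component that contains marked points has one arc fewer. On such a component $\Pi$ takes all small positive values, because the sets $\{w\in\Delta:\Pi\ge c\}$ are compact for $c>0$.

Choose a small $c>0$ that is a regular value of both $J|_\Gamma$ and $\Pi|_\Gamma$. The number of marked points is at most
\[
|\Gamma\cap\{J=c\}|+|\Gamma\cap\{\Pi=c\}| .
\]
Both sets consist of nondegenerate solutions of systems counted by $Z(j-1,mE)$, since $\deg\Pi\le k\le E$. This proves \eqref{eq:rolle}.

Iterating gives $Z(m,E_0)\le(2m^mE_0)^m$. Finally, $E_0\le2kd$, so $2m^mE_0\le4k^kd$.
\end{proof}

\end{document}
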